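# Confidence bands from few time series: finite-sample error control and the minimax order of width

Claude

*Autonomous unpublished manuscript*

**Abstract** A confidence band computed from $N$ time series of length $M$ should be narrow and should miss a new series with probability at most $\alpha$. No envelope of the observations can guarantee this error rate when $M$ is much larger than $\alpha N$. We give a polynomial-time algorithm that pads a regularized envelope by an amount chosen with leave-one-out cross validation. For exchangeable series, $\alpha\le1/4$ and $\alpha N\ge2$, its family-wise error rate is at most $\alpha$ for every $M$. For independent series, $\alpha\le1/8$ and $\alpha N$ above an absolute constant, its band is with high probability $O(1+M/(\alpha N))$ times as wide as the narrowest band with error $\alpha/2$. No method has a better worst-case order. The algorithm also attains the minimax order on every Hölder class of exponent at most one, without knowing the class. A randomized version has expected width within a factor $1+\epsilon$ of the optimum at error $(1-2\epsilon)\alpha$, plus a padding term governed by an effective dimension of the data. For processes with càdlàg paths this term vanishes as $N$ grows, uniformly in $M$. A stronger form of adaptation is statistically possible, but achieving it efficiently would make DNF formulas efficiently learnable.

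**Keywords** Confidence band · Time series · Family-wise error rate · Effective dimension · Minimum cut · Minimax rate

## 1 Introduction

A confidence band summarizes a collection of time series by a lower and an upper curve. A series that leaves the band at any time raises an alarm. The probability that a new series from the same source does so is the *family-wise error rate* (FWER). Among bands with FWER at most $\alpha$, narrow ones are the most informative.

Korpela et al. (2014) turned this goal into the *minimum width envelope* (MWE) problem: remove $K$ of the $N$ observed series so that the envelope of the rest is as narrow as possible. They proved the problem **NP**-hard, solved it greedily, and selected $K$ by cross validation. They also observed that the amount of data required depends on an informal *effective dimension* $M_{\rm eff}$, which can be far smaller than the length $M$.

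Their heart beat data illustrate the remaining difficulty. For 520 abnormal beats of length 253, the estimated FWER is 0.104 even when nothing is removed. Hence no choice of $K$ gives a 90 % band, and a better MWE solver would not help. The band has to extend beyond the data. This raises three questions. How far must it extend? Which property of the series determines the answer? Can such a band be computed efficiently, with a proof of FWER control?

We answer these questions using a deterministic stability property of the penalized MWE problem. If one observation is deleted and the penalty per excluded series is multiplied by $1+1/q$, then at most $q$ other observations leave the optimal envelope. This holds for every dataset and every $M$.

The contributions are as follows.

1. We give a polynomial-time algorithm with FWER at most $\alpha$ for exchangeable series, when $\alpha\le1/4$ and $\alpha N\ge2$. It needs no separate calibration sample (Theorem 1).
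2. We define $M_{\rm eff}$ and use it to bound the width of the band on every dataset (Theorem 2).
3. For independent series, the randomized band has expected width at most $1+\epsilon$ times the optimum at error $(1-2\epsilon)\alpha$, plus the padding. The padding is zero once $N\ge160M/(\epsilon^3\alpha)$. For every càdlàg process it tends to zero uniformly in $M$ (Theorem 3).
4. For $\alpha\le1/8$ and $\alpha N$ above a constant, the minimax width ratio against the best band with error $\alpha/2$ is $\Theta(1+M/(\alpha N))$. We also find the minimax order for Hölder series. The deterministic band attains all of these orders simultaneously (Theorem 4).
5. With unlimited computation, it suffices that the *competing band* has small effective dimension. A polynomial-time approximation scheme with this property, even one using $M^{1-\kappa}$ observations for a fixed $\kappa>0$, would learn DNF formulas (Theorem 5).

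We first define the problem and the effective dimension. We then describe the algorithm, prove its guarantees, and determine how many observations are needed. Earlier work is discussed in Sect. 6.

## 2 Problem definition

### 2.1 The narrowest valid band problem

A time series is a vector $x=(x(1),\dots,x(M))$. A *band* is a nonempty box $B=\prod_j[l_j,u_j]$, with *width*
$$w(B)=\frac1M\sum_{j=1}^M(u_j-l_j).$$
The *envelope* $\operatorname{env}(J)$ of a finite set of series is the smallest band containing it, and $\operatorname{env}(\emptyset)=\emptyset$. *Padding* a band by $s\ge0$ gives $B^{+s}=\prod_j[l_j-s,u_j+s]$, of width $w(B)+2s$.

For a distribution $P$ of series, put $\operatorname{err}(B)=P(X\notin B)$. The FWER of a method with output $\hat B$ is $\Pr(X\notin\hat B)$. The probability is over the observations, the new series $X$, and any randomness of the method.

**Problem 1** *Narrowest valid band.* Given $N$ series from an unknown distribution, compute a band with FWER at most $\alpha$ whose width is as small as possible relative to the narrowest band with error at most $\alpha'$, where $\alpha'<\alpha$.

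Throughout, $0<\alpha\le1/4$ and $\alpha N\ge2$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.2 The effective dimension $M_{\rm eff}$

A set $J$ of series is *$s$-separated* if $x\notin\operatorname{env}(J\setminus\{x\})^{+s}$ for every $x\in J$. Singletons are $s$-separated. In a larger $s$-separated set, every member has a *witness time* at which it lies more than $s$ above all the others, or more than $s$ below all the others.

**Definition 1** The *effective dimension* $M_{\rm eff}(S,s)$ of a dataset $S$ at resolution $s$ is the largest size of an $s$-separated subset of $S$.

This quantity limits every method whose output stays inside a padded envelope of the data.

**Lemma 1** *Let $J$ be $s$-separated, with $|J|>4\alpha N+1$. There is a distribution on $J$ for which the envelope of $N$ independent observations, padded by $s$, has FWER greater than $\alpha$.*

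*Proof* Give probability $1/(2N)$ to each of $m=\lfloor4\alpha N\rfloor+1$ members, and the remaining probability to one further member. Each of the $m$ members is unobserved with probability at least $1/2$. It then lies outside the padded envelope. The FWER is therefore at least $m/(4N)>\alpha$. □

The $M$ unit vectors are $0$-separated. Thus no method that returns an envelope of observations can control the FWER for all distributions when $M>4\alpha N+1$.

For $0<\beta\le1$ and $0<\Lambda\le\infty$, call a series *$(\beta,\Lambda)$-Hölder* if
$$|x(j)-x(j')|\le\Lambda\,(|j-j'|/M)^\beta\qquad\text{for all }j\ne j'.$$
The value $\Lambda=\infty$ imposes no restriction.

**Lemma 2** *The effective dimension has the following properties.*

*(a) Always $M_{\rm eff}(S,0)\le2M$. If the series are totally ordered pointwise, then $M_{\rm eff}(S,0)\le2$.*

*(b) Suppose that the series are $(\beta,\Lambda)$-Hölder and lie in a band $B$. For $s>0$, put $H=\min\{M,\max\{1,(4\Lambda/s)^{1/\beta}\}\}$. Then*
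$$M_{\rm eff}(S,s)\le2H,\qquad M_{\rm eff}(S,s)\le\max\{1,\,4Hw(B)/s\}.$$

*(c) If the series are nondecreasing with values in $[0,1]$, then $M_{\rm eff}(S,s)\le\max\{1,2/s\}$ for $s>0$.*

*Proof* Let $J$ be $s$-separated with $|J|\ge2$. We count the members that lie above the others at their witness times. The count for the other direction is symmetric.

(a) There is at most one such member per time point. In a totally ordered set there is at most one altogether.

(b) Put $h=(s/(4\Lambda))^{1/\beta}$. Within distance $hM$ of a witness time, the difference of two series changes by at most $s/2$. Hence each member under consideration exceeds all the others by more than $s/2$ at $M/H$ or more time points. These sets of time points are disjoint, so there are at most $H$ such members. Each contributes at least $s/(2H)$ to $w(B)$, so there are also at most $2Hw(B)/s$.

(c) Order these members $x_1,x_2,\dots$ by their witness times $j_1<j_2<\cdots$. Then $x_1(j_1)>s$ and
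$$x_{i+1}(j_{i+1})>x_i(j_{i+1})+s\ge x_i(j_i)+s.$$
There are thus fewer than $1/s$ of them. □

Up to a factor of two, this recovers the two extremes described by Korpela et al. (2014): dimension one for baseline shifts and dimension $M$ for unrestricted series.

## 3 Algorithms

### 3.1 Regularized envelopes

Fix a series $z$, called the *anchor*. Datasets are finite multisets, and $k_S(B)$ is the number of series of $S$ outside $B$. For a penalty $\lambda\ge0$, define
$$V_S(\lambda)=\min_{B\ni z}\{w(B)+\lambda k_S(B)\}.\tag{1}$$
This is the regularized band problem of Tatti (2021). Every minimizer is the envelope of $z$ and a subset of $S$.

Write $A\vee B$ for the smallest band containing $A$ and $B$. Bands containing $z$ satisfy
$$w(A\vee B)+w(A\cap B)=w(A)+w(B),$$
$$k_S(A\vee B)+k_S(A\cap B)\le k_S(A)+k_S(B).$$
The minimizers of (1) are therefore closed under $\vee$. Let $B_S(\lambda)$ be the largest one. Write $w_S(\lambda)$ for its width and $k_S(\lambda)$ for the number of series of $S$ that it excludes.

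**Lemma 3** *(a) If $T\subseteq S$ and $\lambda\le\mu$, then $B_T(\lambda)\subseteq B_S(\mu)$.*

*(b) Let $T$ be $S$ with one series added, and let $\mu=(1+1/q)\lambda$ with $q>0$. At most $q$ series of $S$ lie in $B_T(\lambda)\setminus B_S(\mu)$.*

*Proof* In both cases put $A=B_T(\lambda)$ and $B=B_S(\mu)$. Comparing $B$ with $A\vee B$, and $A$ with $A\cap B$, in their respective minimization problems gives
$$\mu\,|S\cap(A\setminus B)|\le w(A\vee B)-w(B)=w(A)-w(A\cap B)\le\lambda\,|T\cap(A\setminus B)|.\tag{2}$$

In case (a) the right side is at most the left side, so equality holds throughout. Then $A\vee B$ is also a minimizer for $S$ and $\mu$. Maximality of $B$ gives $A\subseteq B$.

In case (b), let $m=|S\cap(A\setminus B)|$. If $\lambda=0$, both bands equal $\{z\}$. Otherwise (2) gives $(1+1/q)m\le m+1$, that is, $m\le q$. □

Part (a) is an instance of the monotonicity theorem of Topkis (1978). Part (b) allows us to compare training errors with leave-one-out errors.

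For $S=\{x_1,\dots,x_n\}$, let $S-i$ be $S$ without $x_i$, and put
$$\ell_S(\mu,s)=\bigl|\{i:x_i\notin B_{S-i}(\mu)^{+s}\}\bigr|.$$

**Lemma 4** *For every dataset $S$, all $\lambda,s\ge0$ and all $q>0$,*
$$\ell_S\bigl((1+1/q)\lambda,s\bigr)\le k_S(\lambda)+(2q+1)\,M_{\rm eff}\bigl(S\cap B_S(\lambda),s\bigr).$$

*Proof* Put $\mu=(1+1/q)\lambda$. Let $I$ consist of the indices $i$ with $x_i\in B_S(\lambda)$ and $x_i\notin B_{S-i}(\mu)^{+s}$. Then $\ell_S(\mu,s)\le k_S(\lambda)+|I|$.

For distinct $i,j\in I$, draw an arc from $i$ to $j$ if $x_j\notin B_{S-i}(\mu)$. By Lemma 3(b), every out-degree is at most $q$. The underlying graph has average degree at most $2q$. By Turán's theorem it has an independent set $I'$ of size at least $|I|/(2q+1)$.

For $i\in I'$, the band $B_{S-i}(\mu)$ contains all other series indexed by $I'$, whereas its padding by $s$ does not contain $x_i$. Hence the series indexed by $I'$ are $s$-separated, and the bound follows. □

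### 3.2 Smoothing the penalty

The function $k_S$ can jump between $\lambda$ and $(1+1/q)\lambda$, so we average over the penalty. Fix an integer $r\ge2$. Let $\xi$ have density $ru^{r-1}$ on $(0,1)$, independently of the data. Direct calculation gives
$$\mathbb E\,\frac1\xi=\frac r{r-1},\qquad \mathbb E\,g(\xi/t)\le t^r\,\mathbb E\,g(\xi)\quad\text{for }g\ge0,\ t\ge1.\tag{3}$$
For $a\ge0$, define
$$\bar k_S(a)=\mathbb E_\xi\,k_S(a\xi),\qquad \bar\ell_S(a,s)=\mathbb E_\xi\,\ell_S(a\xi,s).$$

The function $k_S$ is a nonincreasing step function that is constant near zero and eventually vanishes. Thus $\bar k_S$ is continuous, nonincreasing, and tends to zero. For real $K>0$ we may therefore define
$$a_S(K)=\min\{a\ge0:\bar k_S(a)\le K\}.$$
As a function of $s$, the quantity $\bar\ell_S(a,s)$ is nonincreasing, right-continuous and eventually zero.

**Lemma 5** *If $T$ is $S$ with one series added, then*
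$$\bar k_S(a)-(r-1)\le\bar k_T(a)\le\bar k_S(a)+1.$$

*Proof* The upper bound follows from Lemma 3(a). The lower bound is clear for $a=0$, so let $a>0$.

Put $\Delta=V_T-V_S$. By (1), $0\le\Delta(\lambda)\le\lambda$. The function $\Delta$ is continuous and piecewise linear, with derivative $k_T-k_S$ away from its breakpoints. The density $p(\lambda)=r\lambda^{r-1}/a^r$ of $a\xi$ is increasing on $[0,a]$. Integration by parts gives
$$\bar k_T(a)-\bar k_S(a)=\Delta(a)p(a)-\int_0^a\Delta(\lambda)p'(\lambda)\,d\lambda\ge-\int_0^a\lambda p'(\lambda)\,d\lambda=-(r-1).$$
□

### 3.3 Padded envelope algorithm

Algorithm 1 first selects a penalty at which $K$ series are removed on average. It then finds the smallest padding that passes a leave-one-out test. The test uses a slightly smaller penalty than the output, which accounts for the penalty having been chosen from the same data.

**Algorithm 1** Padded envelope algorithm

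1. **input**: $N$ series, level $\alpha$, accuracy $\epsilon\in(0,1/2]$
2. $z\leftarrow$ pointwise median of the first $\lceil\alpha N\rceil$ series
3. $S\leftarrow$ the remaining series; $n\leftarrow|S|$
4. $r\leftarrow\lceil1/\epsilon\rceil+1$; $K\leftarrow(1-\epsilon)\alpha n$
5. $a\leftarrow a_S(K)$; $a'\leftarrow a_S(K+r)$
6. $\hat s\leftarrow\min\{s\ge0:\bar\ell_S(a',s)+1\le\alpha(n+1)\}$
7. **return** the *randomized band* $\hat B_{\rm ran}=B_S(a\xi)^{+\hat s}$ or the *deterministic band* $\hat B_{\rm det}=B_S(a)^{+\hat s}$

Our standing assumptions give $n\ge N/2$ and $\alpha n\ge1$, so line 6 is well defined. By Lemma 3(a), $\hat B_{\rm ran}\subseteq\hat B_{\rm det}$. The running time is polynomial in $N$, $M$ and $1/\epsilon$, as shown in the Appendix.

## 4 Controlling the FWER

### 4.1 Validity of the cross validation

**Theorem 1** *If the $N$ observations and the new series are exchangeable, then both outputs of Algorithm 1 have FWER at most $\alpha$.*

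*Proof* Condition on the series used for the anchor. Let $T$ consist of $S$ and the new series $x_{n+1}$. Its $n+1$ members remain exchangeable. Define
$$a^\circ=a_T(K+1),\qquad s^\circ=\min\{s\ge0:\bar\ell_T(a^\circ,s)\le\alpha(n+1)\}.$$
Both are symmetric functions of $T$. By exchangeability,
$$\Pr\bigl(x_{n+1}\notin B_S(a^\circ\xi)^{+s^\circ}\bigr)=\frac{\mathbb E\,\bar\ell_T(a^\circ,s^\circ)}{n+1}\le\alpha.\tag{4}$$

It remains to show that the output contains the band in (4). Lemma 5 gives $\bar k_T(a)\le K+1$ and $\bar k_S(a^\circ)\le K+r$. Hence $a'\le a^\circ\le a$.

For $i\le n$, Lemma 3(a) now gives $B_{S-i}(a'\xi)\subseteq B_{T-i}(a^\circ\xi)$. Consequently
$$\bar\ell_T(a^\circ,\hat s)\le\bar\ell_S(a',\hat s)+1\le\alpha(n+1),$$
so $s^\circ\le\hat s$. Together with $a^\circ\le a$, this yields $B_S(a^\circ\xi)^{+s^\circ}\subseteq\hat B_{\rm ran}\subseteq\hat B_{\rm det}$. □

### 4.2 The cost of FWER control in width

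The next theorem makes no distributional assumption. From now on, write
$$d=\epsilon^3\alpha N/80.$$

**Theorem 2** *Run Algorithm 1 on any dataset. Let $B^*$ be any band that contains $z$ and excludes $K^*\le K$ series of $S$.*

*(a) The randomized band satisfies $\mathbb E_\xi\,w(\hat B_{\rm ran})\le(1+\epsilon)\,w(B^*)+2\hat s$.*

*(b) The deterministic band has width $w_S(a)+2\hat s$. If $K^*<K$, then*
$$w_S(a)\le(1+\epsilon)\frac K{K-K^*}\,w(B^*).$$

*(c) If $d\ge1$, then $\hat s\le s$ for every $s\ge0$ such that $M_{\rm eff}(S\cap B_S(a),s)\le d$.*

*Proof* If $a=0$, the unpadded band is $\{z\}$, and (a) and (b) are immediate. Otherwise $\bar k_S(a)=K$ by continuity. Optimality in (1) gives
$$w_S(a\xi)+a\xi\,\bigl(k_S(a\xi)-K^*\bigr)\le w(B^*).$$
Divide by $\xi$ and take expectations. Since $\xi\le1$ and $r/(r-1)\le1+\epsilon$, equation (3) yields
$$\mathbb E_\xi\,w_S(a\xi)+a(K-K^*)\le(1+\epsilon)\,w(B^*).\tag{5}$$
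This proves (a). For (b), optimality gives $w_S(a)\le w(B^*)+aK^*$. Substituting the bound on $a$ from (5) proves the claim.

For (c), take $q=4r/\epsilon$. We have $r\le2/\epsilon$, $q\le8/\epsilon^2$, and
$$(1+1/q)^r\le e^{\epsilon/4}\le1+\epsilon/2.$$
Apply Lemma 4 with $\lambda=a'\xi/(1+1/q)$. Since $\lambda\le a$, the effective dimension in that lemma is at most $d$. Averaging over $\xi$ and using (3),
$$\begin{aligned}
\bar\ell_S(a',s)+1&\le(1+\epsilon/2)(K+r)+(2q+1)d+1\\
&\le(1-\epsilon/2)\alpha n+20d/\epsilon^2\\
&\le\alpha n.
\end{aligned}$$
The second step uses $d\ge1$ and $\epsilon\le1/2$, and the third uses $n\ge N/2$. Thus $s$ passes the test on line 6. □

For fixed $\epsilon$, part (c) and Lemma 1 match up to a constant on every class of series. Padding by $s$ suffices if all $s$-separated subsets of the class have at most $\epsilon^3\alpha N/80$ members. It can fail if one of them has more than $4\alpha N+1$. The algorithm itself never has to compute $M_{\rm eff}$.

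## 5 The number of observations needed

In this section all series are drawn independently from a distribution $P$.

### 5.1 Approaching the narrowest band

A path is *càdlàg* if it is right-continuous and has left limits. Diffusions, Lévy processes and counting processes have such paths.

**Theorem 3** *Fix a band $B^*$ with $\operatorname{err}(B^*)\le(1-2\epsilon)\alpha$. With probability at least $1-2e^{-\epsilon^2\alpha N/4}$,*
$$\mathbb E_\xi\,w(\hat B_{\rm ran})\le(1+\epsilon)\,w(B^*)+2\hat s.$$
*If $d\ge2$, the padding has the following bounds.*

*(a) If $d\ge2M$, or if the series are totally ordered pointwise, then $\hat s=0$.*

*(b) If the series are $(\beta,\Lambda)$-Hölder, then $\hat s\le4\Lambda(2/d)^\beta$.*

*(c) If the series are nondecreasing with values in $[0,1]$, then $\hat s\le2/d$.*

*(d) Suppose that the series are copies of a càdlàg process on $[0,1]$, observed at $M$ common times. For all $s,\delta>0$ there is an $N_0$ such that $\Pr(\hat s>s)\le\delta$ for $N\ge N_0$. The number $N_0$ depends on the process and on $\alpha,\epsilon,s,\delta$, but not on $M$ or the observation times.*

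*Proof* The median $z$ lies in $B^*$ whenever more than half of the series used to compute it do. Since $\operatorname{err}(B^*)\le1/4$, Hoeffding's inequality gives
$$\Pr(z\notin B^*)\le e^{-\alpha N/8}.\tag{6}$$
Bernstein's inequality gives $\Pr(k_S(B^*)>K)\le e^{-\epsilon^2\alpha n/2}$. The width bound now follows from Theorem 2(a). Parts (a)–(c) follow from Theorem 2(c) and Lemma 2.

For (d), call a path *regular* with parameters $h,R>0$ if it is bounded by $R$ in absolute value, and $[0,1)$ can be partitioned into half-open intervals of length greater than $h$ on each of which its oscillation is less than $s/2$. Every càdlàg path is regular for all sufficiently small $h$ and large $R$ (Billingsley 1999, Sect. 12). Choose $h$ and $R$ so that a path is irregular with probability at most $\epsilon^3\alpha/320$. With probability tending to one, at most $d/2$ of the $N$ paths are irregular.

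Consider the regular members of an $s$-separated set, with one witness time chosen for each. At most two have witness time 1. Let another member $x$ have witness time $t_x\in[ih,(i+1)h)$, where $i$ is an integer. Its partition interval containing $t_x$ is longer than $h$, so it contains $ih$ or $(i+1)h$. Assign to $x$ a type consisting of $i$, one such endpoint, and $\lfloor2x(t_x)/s\rfloor$.

Suppose that two members $x,y$ have the same type. We may assume that $t_x$ lies between the common endpoint and $t_y$. Then $t_x$ and $t_y$ belong to the same partition interval of $y$, so
$$|y(t_x)-x(t_x)|\le|y(t_x)-y(t_y)|+|y(t_y)-x(t_x)|<s.$$
This contradicts the choice of $t_x$.

The number of regular members is therefore bounded in terms of $h$, $R$ and $s$ alone. For large $N$ this bound is at most $d/2$, and Theorem 2(c) applies. □

### 5.2 The minimax width with few observations

Let $\mathcal P(\beta,\Lambda,W)$ be the set of distributions on $(\beta,\Lambda)$-Hölder series that admit a band of width at most $W>0$ and error at most $\alpha/2$. Define
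$$\rho=1+\frac1{\alpha N}\min\left\{M,\ \left(\frac{\alpha N\Lambda}W\right)^{1/(1+\beta)}\right\}.$$
For unrestricted series, $\Lambda=\infty$ and $\rho=1+M/(\alpha N)$.

**Theorem 4** *There are absolute constants $c,C>0$ such that the following holds for every $M$ whenever $\alpha\le1/8$ and $\alpha N\ge C$.*

*(a) For every $P\in\mathcal P(\beta,\Lambda,W)$, Algorithm 1 with $\epsilon=1/4$ satisfies $w(\hat B_{\rm det})\le C\rho W$ with probability at least $1-2e^{-c\alpha N}$.*

*(b) Consider any method with FWER at most $\alpha$ throughout $\mathcal P(\beta,\Lambda,W)$. For some distribution in this class, its band has width at least $c\rho W$ with probability at least $1/2$. The method may be randomized, may know $\beta,\Lambda,W$, and may use unlimited computation.*

*Proof* (a) Let $B^*$ have width at most $W$ and error at most $\alpha/2$. By (6) and Bernstein's inequality, with the stated probability $B^*$ contains $z$ and excludes at most $5\alpha n/8$ series of $S$. Since $K=3\alpha n/4$, Theorem 2(b) gives $w_S(a)\le8W$.

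Here $d=\alpha N/5120$, which is at least one for suitable $C$. Put $u=32W/d$ and
$$s=u\min\bigl\{M,\ \max\{1,(4\Lambda/u)^{1/(1+\beta)}\}\bigr\}.$$
For this $s$, the number $H$ in Lemma 2(b) satisfies $uH\le s$. That lemma gives
$$M_{\rm eff}(S\cap B_S(a),s)\le\max\{1,32HW/s\}\le d.$$
Theorem 2(c) yields $\hat s\le s$. Finally, $4\Lambda/u\le\alpha N\Lambda/W$, so $s\le C\rho W$.

(b) We hide many rare bumps at unknown positions. Put
$$k=\lceil64\alpha N\rceil,\qquad h=\left(\frac{4W}{\Lambda k}\right)^{1/(1+\beta)},\qquad b=\max\{1,\lceil Mh\rceil\},\qquad L=\left\lfloor\frac M{kb}\right\rfloor.$$
We have $k\le65\alpha N$, $b\le2\max\{1,Mh\}$, and $1/h\ge(\alpha N\Lambda/W)^{1/(1+\beta)}$. Hence
$$\rho\le1+130(L+1).\tag{7}$$

If $L=0$, use the constant series $0$ and $W$ with equal probability. Any band narrower than $W$ has error at least $1/2$. The method can therefore return such a band with probability at most $2\alpha$, which suffices by (7).

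Now let $L\ge1$. Choose $kL$ disjoint blocks of $b$ consecutive time points. If $\Lambda<\infty$, associate with a block $Q$ the series
$$j\mapsto\Lambda\bigl(\operatorname{dist}(j,\mathbb Z\setminus Q)/M\bigr)^\beta.$$
It is $(\beta,\Lambda)$-Hölder and vanishes outside $Q$. Its average over time is at least $(\Lambda/4)(b/M)^{1+\beta}\ge W/k$. Scale it down to have average exactly $W/k$, and call the result a *bump*. If $\Lambda=\infty$, then $b=1$ and the bump is a spike of height $MW/k$.

Divide the bumps into $k$ groups of size $L$. Select one bump from each group, uniformly and independently. Let $P$ give probability $p=1/(8N)$ to each selected bump and the rest to the zero series. This is possible because $k\le8N$. The envelope of the support has width at most $W$, so $P\in\mathcal P(\beta,\Lambda,W)$.

Let $f_i$ be the fraction of the bumps of group $i$ that the output contains. Let $G$ be the event $\sum_if_i\le k/8$. Group $i$ is observed with probability at most $Np=1/8$. Conditionally on its being unobserved, its selected bump is uniform and independent of the output. Averaging the FWER over the selections gives
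$$\begin{aligned}
\alpha&\ge p\sum_{i=1}^k\mathbb E\bigl[\mathbf 1_{\{i\text{ unobserved}\}}(1-f_i)\bigr]\\
&\ge p\sum_{i=1}^k\mathbb E\bigl[\mathbf 1_G(1-f_i)-\mathbf 1_{\{i\text{ observed}\}}\bigr]
\ \ge\ pk\bigl(\Pr(G)-\tfrac14\bigr).
\end{aligned}$$
Since $pk\ge8\alpha$, we obtain $\Pr(G)\le3/8$. The same bound then holds for some fixed selection.

Outside $G$, the band contains more than $kL/8\ge2$ bumps. Their supports are disjoint, so on the support of each of them the band contains both zero and the bump's value. Its width is at least $(kL/8)(W/k)=LW/8$. Equation (7) completes the proof. □

For unrestricted series, the theorem says that order $(1+M/t)/\alpha$ observations are necessary and sufficient for a width ratio of order $t\ge1$, within the range $\alpha N\ge C$. The **NP**-hardness of the MWE problem does not affect this order.

### 5.3 A computational limit to adaptation

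Theorem 2 uses the effective dimension of the series retained by the algorithm. One might hope to need only that the competing band is simple.

To make this precise, draw $m$ series and discard those outside a band $B$. Count the remaining series that lie outside the envelope of the other remaining series. Let $D_P(B)$ be the supremum over $m$ of the expected count. The counted series are $0$-separated, so $D_P(B)\le2M$. For $D\ge1$, call $B$ a *$D$-simple competitor* if $\operatorname{err}(B)\le\alpha/2$ and $D_P(B)\le D$.

**Theorem 5** *(a) There is a method, allowed to return $\mathbb R^M$, with FWER at most $\alpha$ for every $P$ and with the following property. If $B^*$ is a $D$-simple competitor and $N\ge CD\ln(1/\alpha)/\alpha$, then its output has width at most $w(B^*)$ with probability at least $9/10$.*

*(b) Fix $\kappa\in(0,1]$ and a polynomial $g$. Suppose that a polynomial-time algorithm receives $D,\alpha,\epsilon$ and*
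$$N=\lceil g(D,1/\alpha,1/\epsilon)\,M^{1-\kappa}\rceil$$
*observations. Suppose that, for every $P$ and every $D$-simple competitor $B^*$, it has FWER at most $\alpha$ and, with probability at least $1/2$ over the observations, expected width at most $(1+\epsilon)w(B^*)$. Then DNF formulas are PAC learnable in polynomial time.*

*Proof* (a) Put $m=\lfloor N/(1500\ln(1/\alpha))\rfloor$. As candidates, take the envelopes obtained by removing at most $\alpha m$ of the first $m$ observations. There are at most $(e/\alpha)^{\alpha m}\le e^{\alpha N/750}$ candidates. Accept a candidate if it excludes at most a fraction $0.8\alpha$ of the other observations, and return the narrowest accepted one. Return $\mathbb R^M$ if none is accepted or if $\alpha N<C\ln(1/\alpha)$.

By the Chernoff bound, a candidate with error above $0.9\alpha$ is accepted with probability at most $e^{-\alpha N/360}$. For large $C$, the probability of returning any such candidate is at most $0.1\alpha$. Hence the FWER is at most $\alpha$.

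Let $E$ be the envelope of those of the first $m$ observations that lie in $B^*$. Then $E\subseteq B^*$, and $E$ is a candidate except with probability $e^{-\alpha m/6}$. By exchangeability,
$$\mathbb E\,P(B^*\setminus E)\le D/(m+1).$$
Markov's inequality gives $\operatorname{err}(E)\le0.6\alpha$ except with probability $10D/(\alpha m)$. A candidate with this error is rejected with probability at most $e^{-c\alpha N}$. For large $C$, the three failure probabilities sum to at most $1/10$.

(b) By the boosting theorem of Schapire (1990), it suffices to construct a polynomial-time learner that predicts with inverse-polynomial advantage over $1/2$ under every distribution. Let $f$ be a DNF formula with $t\ge1$ satisfiable terms in $v$ variables. We may assume $\Pr(f=1)\ge1/3$, since otherwise the constant prediction 0 works. Set
$$\epsilon=\frac1{6t},\qquad\alpha=\frac1{200t},\qquad D=\frac{8v^2}\alpha.$$
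Choose $M$, polynomial in $v$ and $t$, so that $N/M\le1/(100t)$.

*The distribution of series.* Draw $M$ labeled examples and regard them as time points. For each of the $2v$ literals, define a series that equals 1 where the literal is false and 0 elsewhere. A series from $P$ is generated as follows.

- With probability $\alpha/2$, output the series of a uniformly random literal.
- With probability $1/2$, choose a uniform time $j$. Output the $j$th unit vector if example $j$ is negative, and the zero series otherwise.
- With the remaining probability, output the zero series.

*A simple competitor.* Let $\pi$ be the fraction of positive examples. Some term is satisfied by a fraction at least $\pi/t$ of the examples. Let $B^*$ be $\{0\}$ at those times and $[0,1]$ elsewhere. Then $w(B^*)\le1-\pi/t$ and $\operatorname{err}(B^*)\le\alpha/2$.

The band $B^*$ is the envelope of the zero series and the series of the literals in that term. These are at most $v+1$ series, each of probability at least $p=\alpha/(4v)$. A draw cannot be counted in $D_P(B^*)$ if all of them occur among the other draws. Thus
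$$D_P(B^*)\le\sup_m\,m(v+1)(1-p)^{m-1}\le(v+1)/p\le D.$$

*Prediction.* Run the assumed algorithm on $P$, obtaining $\hat B$. Call a time *open* if the interval of $\hat B$ there does not contain $[0,1]$. The fraction of open times is at least $\max\{0,1-w(\hat B)\}$. Its expectation is therefore at least
$$\tfrac12\bigl(\mathbb E\pi/t-\epsilon\bigr)\ge\frac1{12t}.$$

The fraction of times that are both open and negative is at most $4\operatorname{err}(\hat B)$. Indeed, if $\hat B$ excludes the zero series, its error is at least $1/4$. Otherwise it excludes the unit vector of every open negative time, and each of these has probability at least $1/(2M)$. The expected fraction of open negative times is thus at most $4\alpha=1/(50t)$.

Predict 1 at open times and toss a fair coin elsewhere. At a uniformly random time, this rule has advantage at least
$$\frac12\left(\frac1{12t}-\frac2{50t}\right)\ge\frac1{48t}.$$

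To predict a new example, place it at a uniformly random position among $M-1$ labeled examples, and simulate $P$ as if it were positive. Its true label affects the simulation only if its position is chosen in one of the $N$ draws. This has probability at most $N/M$, so an advantage of at least $1/(100t)$ remains.

Fixing the labeled examples and the random choices gives an efficiently computable hypothesis with this expected advantage. Repeating polynomially many times and validating on fresh examples gives the required weak learner. □

Polynomial-time learning of DNF formulas is impossible under a hardness assumption on refuting random $k$-SAT formulas (Daniely and Shalev-Shwartz 2016). Under that assumption, the linear dependence on $M$ in Theorem 3(a) cannot be lowered to $M^{1-\kappa}$ by an efficient scheme, even against simple competitors. With unlimited computation, $M$ plays no role against such competitors.

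## 6 Related work

The MWE problem, its calibration by cross validation and the idea of an effective dimension come from Korpela et al. (2014). Tatti (2021) introduced problem (1), solved it with minimum cuts, and showed that its solutions are nested in $\lambda$. That paper also gives an $O(\sqrt N)$-approximation for MWE and relates it to minimum $k$-union, for which polynomial inapproximability is conjectured (Chlamtáč et al. 2017). These guarantees concern the observed series only.

The closest work is that of Gollapudi et al. (2026). They use the same relaxation for prediction sets in graphs and calibrate the nested solutions by split conformal prediction. Their algorithm loses a factor $1+\kappa$ in excluded mass and $1+1/\kappa$ in size. Theorem 2(b) is essentially that trade-off, and Theorem 2(a) is the familiar gain from randomizing a Lagrangian solution. For bands, the solutions of the relaxation are envelopes of training series, so Lemma 1 applies to them. What we add is the leave-one-out bound of Lemma 4, the calibrated padding, and the resulting upper and lower bounds for short samples.

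Scott and Nowak (2006) and Gao et al. (2025) compare a learned set with the smallest set in a class by means of uniform convergence. Bands have VC dimension $2M$, so this approach needs at least order $M$ observations. Conformal bands for functional data (Lei et al. 2015) are valid in any dimension, but do not come with a comparison to the narrowest band for arbitrary distributions.

Equation (4) is the exchangeability argument of full conformal prediction (Vovk et al. 2005). For general algorithms, plain leave-one-out calibration can fail, and the jackknife+ guarantees error $2\alpha$ (Barber et al. 2021). Monotonicity in the dataset, together with Lemma 5, is what gives error $\alpha$ here. The broader link between stability and generalization is developed by Bousquet and Elisseeff (2002).

Our effective dimension is a relative of the fat-shattering dimension (Alon et al. 1997) and of the number of support constraints in scenario optimization (Campi and Garatti 2018). The usual covering arguments for such dimensions lose logarithmic factors. Lemma 4 avoids them, which allows the two sides of Theorem 4 to match. Bump constructions and the exponent $\beta/(1+\beta)$ are familiar from boundary estimation (Korostelev and Tsybakov 1993).

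Theorem 5(a) applies the enumerate-and-validate reduction of Hopkins et al. (2022). Part (b) adapts the idea of learning a DNF formula through one frequently satisfied term, used by Kearns et al. (1994) and Kalai et al. (2012).

## 7 Conclusions

When observations are too few for any envelope to control the FWER, a padded regularized envelope still does. It can be computed in polynomial time. Against the best band with error $\alpha/2$, its width has the minimax order for unrestricted series and for Hölder series. The required padding is governed by an effective dimension that can remain small however densely the series are sampled.

The results have limitations. The FWER is averaged over the observations. The factor $1+\epsilon$ concerns the expected width of the randomized band, and the deterministic band has only a constant-factor guarantee. The constants and the dependence on $\epsilon$ have not been optimized, and the algorithm has not been evaluated empirically. Finally, Theorem 5(b) concerns approximation schemes. It leaves open whether a constant-factor approximation against simple competitors can be computed efficiently from a number of observations independent of $M$.

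## 8 Appendix

### 8.1 Efficient implementation

Tatti (2021, Sect. 3) shows that, for $n$ series, all distinct bands $B_S(\lambda)$ can be computed with $O(n)$ minimum cuts in graphs with $O(nM)$ nodes and edges. They form a chain of at most $n+1$ bands. Each breakpoint is the ratio of the width difference to the count difference of two consecutive bands. We compute this chain for $S$ and for every $S-i$.

Suppose that $k_S$ drops by $m_j$ at the breakpoint $\lambda_j$. For $a>0$,
$$\bar k_S(a)=\sum_jm_j\min\{1,(\lambda_j/a)^r\}.$$
This is piecewise linear in $a^{-r}$. After checking the case $a=0$, we can therefore compute $a^r$ and $(a')^r$ exactly. These powers determine the probability of each band in each chain, so no roots are needed.

For line 6, list the at most $n^2$ pairs consisting of an index $i$ and a band in the chain of $S-i$. For each pair, record the probability of that band under the penalty $a'\xi$ and the least padding with which it contains $x_i$. The value $\hat s$ is a weighted quantile of these paddings and is found by sorting.
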